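# Parallel Pairwise Comparisons Beyond the Sphere Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On the sphere function, the convergence rate of an algorithm performing $\lambda$ simultaneous pairwise comparisons is known to grow at most logarithmically with $\lambda$. We ask whether another objective function can allow more. The function is fixed, and the position of its optimum in $\mathbb R^D$ is unknown. For every smooth strongly convex function with condition number $\kappa$, and almost every position of the optimum, we prove that the rate is at most $\log(1+\gamma\lambda)$, where $\gamma=(1+\kappa)/(2\sqrt\kappa)$. No VC-dimension assumption is needed, and the branching factor may be $2^\lambda$.

We then give converse results for $D\ge2$, using algorithms which know the function up to translation. For fixed $\kappa>1$ and a Baire-generic function, the optimal rate is $\log(\gamma\lambda)+o(1)$ as $\lambda\to\infty$. In large dimension, the speed-up on such a function remains linear up to $\lambda=D\log_2D$. If smoothness or strong convexity is dropped, the optimal rate on a generic convex function is exactly $\lambda\log(2)/D$, for every $\lambda$.

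## Categories and Subject Descriptors

G.1.6 [**Optimization**]: Unconstrained optimization

## General Terms

Theory

## Keywords

Branching Factor, Convexity, Pairwise Comparisons, Parallelism

## 1. INTRODUCTION

In differential evolution (DE) and particle swarm optimization (PSO), each new point competes with one older point. Cauwet et al. [3] used this feature to bound the benefit of a large population. Their bound on the speed-up is logarithmic on the sphere function, and linear on arbitrary functions. We study what lies between these two cases. Is the logarithm a property of pairwise comparisons, or a property of the sphere?

Section 1.1 describes the algorithms, and Section 1.2 defines the optimal convergence rate on a given function. Sections 1.3 and 1.4 discuss earlier work. Section 2 states the main theorem and proves the lower bounds on runtimes. Sections 3 and 4 build, respectively, the functions and the algorithms which match them.

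Logarithms without a subscript are natural, and $\|\cdot\|$ is the Euclidean norm.

### 1.1 Parallel pairwise comparisons

Let $f:\mathbb R^D\to\mathbb R$ have its minimum at $0$. The objective function is $x\mapsto f(x-x^*)$, where $x^*\in[0,1]^D$ is unknown. Composing it with an increasing function changes nothing below. We consider all algorithms of the following form.

> **Algorithm 1** Framework of pairwise comparisons, with parameters $\lambda$ and $best\in\{0,1\}$.
>
> For $n=1,2,\dots$:
> 1. Using the previous answers and a random seed, choose $\lambda$ pairs $(u_i,v_i)$ of points of $\mathbb R^D$. If $best=1$, also choose a set $P$ of at most $\lambda+1$ points.
> 2. Learn, for each $i$, whether $f(v_i-x^*)<f(u_i-x^*)$. If $best=1$, also learn a best point of $P$.
> 3. Recommend a point $x_n$.

The algorithm may depend on $f$, and its memory is unlimited. DE/rand has $best=0$, apart from its final choice among $\lambda$ individuals. That choice multiplies our bounds on success probabilities by at most $\lambda$, and does not affect rates. DE/best and PSO have $best=1$, where $P$ contains the $\lambda$ new points and the best point so far.

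### 1.2 Convergence rate

Let $x^*$ be uniform in $[0,1]^D$. The *optimal rate* $C_{\lambda,D}(f)$ is the supremum of the numbers $C$ such that some algorithm with $best=0$ satisfies

$$\limsup_{n\to\infty}\frac1n\log\|x_n-x^*\|\le -C\quad\text{almost surely.}\tag{1}$$

As in [3], the speed-up is measured by the growth of the rate with $\lambda$.

For $0\le\mu<L\le\infty$, let $\mathcal F_{\mu,L}$ be the set of functions $f$ such that $\min f=f(0)=0$, $f-\frac\mu2\|\cdot\|^2$ is convex and, if $L<\infty$, $\frac L2\|\cdot\|^2-f$ is convex. Put

$$\gamma=\frac{L+\mu}{2\sqrt{\mu L}},\qquad s=\sqrt{\gamma^2-1}=\frac{L-\mu}{2\sqrt{\mu L}},\tag{2}$$

with $\gamma=s=\infty$ if $\mu=0$ or $L=\infty$.

The case $\gamma<\infty$ is that of smooth strongly convex functions with condition number at most $\kappa=L/\mu$. In this case we write $c=(L+\mu)/2$ and $\Lambda=(L-\mu)/2$. The two convexity conditions then say exactly that $f-\frac c2\|\cdot\|^2$ has a $\Lambda$-Lipschitz gradient.

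With uniform convergence on compact sets, $\mathcal F_{\mu,L}$ is completely metrizable. A property is *generic* if it holds on a countable intersection of dense open sets. By Baire's theorem, it then holds on a dense set.

### 1.3 Branching factor

The branching factor is the number of possible outcomes of one iteration. If it is at most $K$, the rate is at most $\log(K)/D$ [12]. Fournier and Teytaud [5] bound it through the VC-dimension of level sets, or through sign patterns. They obtain logarithmic bounds for evolution strategies when this complexity is finite.

For pairwise comparisons, the counts in [3, Lemmas 1 and 2] are $2^\lambda$ in general and $\sum_{i\le D}\binom\lambda i$ on the sphere. They give

$$C_{\lambda,D}(f)\le\frac{\lambda\log2}{D}\ \text{ for all } f,\qquad C_{\lambda,D}(\|\cdot\|^2)\le1+\log\frac{\lambda}{D}\ \text{ for }\lambda\ge D.\tag{3}$$

The conclusion of [3] mentions a logarithmic bound for arbitrary families of functions, but the proof there uses the sphere. Counting outcomes cannot fill this gap. We will see that the branching factor can be $2^\lambda$, for all $\lambda$, on functions with $\kappa$ arbitrarily close to $1$.

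### 1.4 Convex optimization and one-bit questions

**Convex optimization.** Lower bounds are known for comparison oracles [7, 9] and for parallel oracles [4]. A parallel method based on pairwise comparisons is analyzed in [10]. Those lower bounds show that a class *contains* hard functions. Ours holds for *each* smooth strongly convex function, even when the algorithm is designed for it. To our knowledge, neither such a logarithmic bound nor its sharp constant was known.

**One-bit questions.** Gray codes, followed by a periodic refinement, are used for distributed estimation by Cai and Wei [2]. We borrow this idea in Section 4. Lau and Scarlett [8] study a related trade-off on the line, between the number of questions and their number of intervals.

**Outline of this paper.** We obtain three kinds of results.

- We replace the number of cells of the decision tree by their total perimeter. This gives a logarithmic bound on all smooth strongly convex functions, for both values of $best$.
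- For $D\ge2$, we show that a comparison on a generic function can test, up to an arbitrarily small margin, on which side of any $s$-Lipschitz graph the optimum lies.
- We use these tests to match the bounds for $best=0$. The matching algorithms know $f$; they are not variants of DE or PSO.

## 2. MATHEMATICAL ANALYSIS

THEOREM 1 (OPTIMAL SPEED-UP). *Let $D\ge2$ and $0\le\mu<L\le\infty$, and put*

$$B=\min\Big\{\frac{\lambda\log2}{D},\ \log(1+\gamma\lambda)\Big\}.$$

*Every $f\in\mathcal F_{\mu,L}$ satisfies $C_{\lambda,D}(f)\le B$. A generic $f\in\mathcal F_{\mu,L}$ also satisfies the following.*

*(a) If $\gamma=\infty$, then $C_{\lambda,D}(f)=\lambda\log(2)/D$ for all $\lambda$.*

*(b) If $\gamma<\infty$, then for all $\lambda$,*

$$C_{\lambda,D}(f)\ge\max\Big\{B-\log(1+B)-5,\ \ \frac{\log 2}{D}\Big(\lambda-5-\frac{164}{\gamma}\,2^{\lambda/D}\Big)\Big\}.$$

*(c) If $\gamma<\infty$, then $C_{\lambda,D}(f)=\log(\gamma\lambda)+O(\lambda^{-1/3}\log\lambda)$ as $\lambda\to\infty$, with $D$ and $\gamma$ fixed.*

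This section proves the bound $B$. Parts (a), (b) and (c) are proved in Section 4.

We need two elementary facts. The first is the Kantorovich angle inequality for gradients (compare [11, Theorem 2.1.12]). The second consists of two integrations by parts, of a kind that is standard for perimeter estimates.

LEMMA 1. *Let $\gamma<\infty$, $f\in\mathcal F_{\mu,L}$ and $u\ne v$. Put $h(x)=f(u-x)-f(v-x)$ and $e=(v-u)/\|v-u\|$. Then, everywhere, $\partial_eh>0$ and $\|\nabla h\|\le\gamma\,\partial_eh$.*

PROOF. Let $d=v-u$ and $w=\nabla h(x)=\nabla f(v-x)-\nabla f(u-x)$. We have $\|w-cd\|\le\Lambda\|d\|$ and $c^2-\Lambda^2=\mu L$. Hence

$$2c\langle w,d\rangle\ge\|w\|^2+\mu L\|d\|^2\ge2\sqrt{\mu L}\,\|w\|\,\|d\|.$$

Both claims follow. □

For a compactly supported $C^1$ function $p\ge0$, let $V(p)=\int\|\nabla p\|$. This is a smoothed perimeter.

LEMMA 2. *Let $p$ be such a function.*

*(i) Let $a:\mathbb R^D\to[0,1]$ be $C^1$, with $\|\nabla a\|\le\beta\,\partial_ea$ for some $\beta>0$ and some unit vector $e$. Then $\int p\|\nabla a\|\le\frac\beta2V(p)$.*

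*(ii) The integral of $p$ on any ball of radius $\epsilon$ is at most $\frac\epsilon DV(p)$.*

PROOF. For (i), we have

$$\int p\|\nabla a\|\le\beta\int p\,\partial_ea=-\beta\int\big(a-\tfrac12\big)\,\partial_ep\le\tfrac\beta2V(p).$$

For (ii), let $y$ be the center of the ball, and let $W(x)=(x-y)\min\{1,\epsilon/\|x-y\|\}$. This Lipschitz field has norm at most $\epsilon$. Its divergence equals $D$ in the ball and is nonnegative outside. Therefore

$$D\int_{\rm ball}p\le\int p\operatorname{div}W=-\int\langle W,\nabla p\rangle\le\epsilon V(p).\qquad\square$$

PROPERTY 1 (RUNTIME ON SMOOTH STRONGLY CONVEX FUNCTIONS). *Let $\gamma<\infty$ and $f\in\mathcal F_{\mu,L}$. Put*

$$K=\begin{cases}1+\gamma\lambda&\text{if }best=0,\\ 1+\gamma\lambda+\gamma(1+4\gamma)^D(\lambda+1)&\text{if }best=1.\end{cases}$$

*For $x^*$ uniform in $[0,1]^D$, every instance of Algorithm 1 satisfies*

$$\mathbb P(\|x_n-x^*\|\le\epsilon)\le2\epsilon K^n.\tag{4}$$

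*Thus reaching precision $\epsilon$ with probability $1-\delta$ requires*

$$n\ge\frac{\log(1-\delta)+\log(1/(2\epsilon))}{\log K}.\tag{5}$$

*Moreover, $\liminf_n\frac1n\log\|x_n-x^*\|\ge-\log K$ almost surely.*

PROOF. Fix the seed. The first $n$ iterations form a finite decision tree. We discard comparisons between equal points, whose answer is known. For $\tau>0$ and $u\ne v$, with $h$ as in Lemma 1, define

$$a_{uv}=\frac1{1+\exp(-h/\tau)}.$$

Then $a_{uv}+a_{vu}=1$, and Lemma 2(i) applies to $a_{uv}$ with $\beta=\gamma$. The set $\{h=0\}$ is negligible by Lemma 1. So, as $\tau\to0$, $a_{uv}$ tends almost everywhere to the indicator of the optima for which $v$ beats $u$.

*One iteration, $best=0$.* Give each outcome $o$ a weight $\phi_o$, defined as the product over $i$ of $a_{u_iv_i}$ or $a_{v_iu_i}$, according to the winner in $o$. Then $\sum_o\phi_o=1$ and $\sum_o\|\nabla\phi_o\|\le2\sum_i\|\nabla a_{u_iv_i}\|$. By the product rule and Lemma 2(i),

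$$\sum_oV(p\phi_o)\le K\,V(p).\tag{6}$$

*One iteration, $best=1$.* When the best point in $o$ is $v\in P$, multiply $\phi_o$ by $b_v=\prod_{u\in P\setminus\{v\}}a_{uv}$. This is the probability that $v$ wins all its games in a random tournament, so $\sum_vb_v\le1$. The previous estimate therefore gains at most the term $\sum_v\int p\|\nabla b_v\|$.

Take a $\frac1{2\gamma}$-net of the unit sphere with at most $(1+4\gamma)^D$ points. Group the factors of $b_v$ according to a point $e'$ of the net closest to $(v-u)/\|v-u\|$. By Lemma 1, each factor $a$ in a group satisfies $\|\nabla a\|\le2\gamma\,\partial_{e'}a$. Their product satisfies the same inequality. Applying Lemma 2(i) to each group gives $\int p\|\nabla b_v\|\le\gamma(1+4\gamma)^DV(p)$. So Eq. 6 holds again.

*The whole tree.* For a leaf $\ell$, let $p_\ell$ be the product of $p$ and of the weights on the path to $\ell$. Let $x_\ell$ be the recommendation at $\ell$. By Eq. 6 and induction, $\sum_\ell V(p_\ell)\le K^nV(p)$. Lemma 2(ii) gives

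$$\sum_\ell\int_{\|x-x_\ell\|\le\epsilon}p_\ell\le\frac\epsilon DK^nV(p).$$

As $\tau\to0$, dominated convergence shows that the left side tends to the integral of $p$ over the optima for which $\|x_n-x^*\|\le\epsilon$. Now let $p$ run through mollifications of the indicator of the cube. They converge to it in $L^1$ and satisfy $V(p)\le2D$. Averaging over the seed gives Eq. 4, hence Eq. 5.

The last claim follows from the Borel–Cantelli lemma with $\epsilon=K^{-n}n^{-2}$. □

Together with Eq. 3, this proves $C_{\lambda,D}(f)\le B$. When the whole population converges, only a local assumption on $f$ is needed.

PROPERTY 2 (RATE NEAR A NONDEGENERATE OPTIMUM). *Let $f$ be $C^2$ near its minimizer $0$, with a positive definite Hessian at $0$, and arbitrary elsewhere. Almost surely on the event that the compared points all converge to $x^*$ as $n\to\infty$, the last claim of Property 1 holds with $\gamma=1$.*

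PROOF. The last claim of Property 1 holds for any law of $x^*$ with a density and bounded support, by enclosing the support in a cube and rescaling. After a linear change of variables, we may thus assume that $f(0)=0$ and that the Hessian at $0$ is the identity.

Let $\chi$ be smooth, compactly supported, and equal to $1$ near $0$. Given $0<\eta<1$, for $\rho$ small enough the function

$$\tilde f(x)=\tfrac12\|x\|^2+\chi(x/\rho)\big(f(x)-\tfrac12\|x\|^2\big)$$

belongs to $\mathcal F_{1-\eta,1+\eta}$ and equals $f$ near $0$.

For each finite list of answers, consider the algorithm which takes this list as its past and continues on $\tilde f$. Property 1 holds simultaneously for these countably many algorithms. On the event considered, the run on $f$ eventually coincides with one of their runs. Finally let $\eta\to0$ along a sequence. □

**Remarks:** For $best=0$, Property 2 gives $\log(\lambda+1)$, which is the bound stated for the sphere in [3, Property 1]. For DE/best and PSO, [3, Property 2] gives $(1+\frac1D)\log\lambda+o(1)$ on the sphere. Property 1 lowers the leading coefficient to $1$, on every smooth strongly convex function. It also covers algorithms which rank $N$ points per iteration, by taking $\lambda=\binom N2$.

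## 3. UNIVERSAL OBJECTIVE FUNCTIONS

From now on, $D\ge2$. Lemma 1 implies that a comparison separates the possible optima along an $s$-Lipschitz graph. We prove a converse.

A *cut of slope $\sigma$*, with $\sigma<\infty$, is a function

$$q(x)=\langle x,e\rangle-\psi(\pi_ex),$$

where $e$ is a unit vector, $\pi_e$ is the orthogonal projection on $e^\perp$, and $\psi$ is $\sigma$-Lipschitz.

A pair $(u,v)$ *realizes $q$ with margin $t$* on a set $Q$ if $f(u-x)-f(v-x)$ is nonzero and has the sign of $q(x)$, whenever $x\in Q$ and $|q(x)|\ge t$.

We call $f\in\mathcal F_{\mu,L}$ *universal* if $0$ is its only minimizer and if, for every $t>0$, every cut of slope at most $s$ is realized with margin $t$ on $[0,1]^D$.

We use the following extension theorem [13]; see [1, Proposition 3.2 and Theorem 3.4].

THEOREM 2 (WELLS). *Let $\Lambda>0$, $E\subset\mathbb R^D$, $g:E\to\mathbb R$ and $G:E\to\mathbb R^D$. There is a function on $\mathbb R^D$ with $\Lambda$-Lipschitz gradient, whose value and gradient on $E$ are $g$ and $G$, if and only if for all $z,z'\in E$,*

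$$g(z')-g(z)-\tfrac12\langle G(z)+G(z'),z'-z\rangle+\frac{\|G(z)-G(z')\|^2}{4\Lambda}\le\frac\Lambda4\|z-z'\|^2.\tag{7}$$

LEMMA 3. *Let $\gamma<\infty$, let $q$ be a cut of slope $s$ with direction $e$, let $Q$ be bounded, and let $u\in e^\perp$. Put $\Gamma=\{x:q(x)=0,\ \pi_ex\in\pi_eQ\}$. On the bounded set $u-\Gamma$, prescribe*

$$g(z)=-\tfrac c2\langle z,e\rangle^2,\qquad G(z)=-c\langle z,e\rangle e.\tag{8}$$

*(i) These data satisfy Eq. 7.*

*(ii) If $f\in\mathcal F_{\mu,L}$ and $f-\frac c2\|\cdot\|^2$ extends these data, then for every $t>0$ the pair $(u-te,u+te)$ realizes $q$ with margin $t$ on $Q$.*

*(iii) Any data with $|g|\le cd^2/2$ and $\|G\|\le cd$ at two points satisfy Eq. 7 there, provided that the points are at distance at least $6cd/\Lambda$.*

PROOF. (i) The data come from a quadratic function, so the first three terms of Eq. 7 cancel. Let $y=\langle z-z',e\rangle$ and $r=\|\pi_e(z-z')\|$. What remains is $c^2y^2\le\Lambda^2(y^2+r^2)$, which is equivalent to $|y|\le sr$. This holds because $\psi$ is $s$-Lipschitz.

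(ii) By Eq. 8, $\partial_ef=0$ on $u-\Gamma$. Write $x\in Q$ as $x'+q(x)e$, with $x'\in\Gamma$. The function $\theta\mapsto f(u-x'+\theta e)$ is strictly convex and minimal at $0$. The pair compares its values at $-q(x)-t$ and $-q(x)+t$. The first value is the larger one if $q(x)\ge t$, and the smaller one if $q(x)\le-t$.

(iii) Let $\rho$ be the distance. Then $cd\le\Lambda\rho/6$, and $d\le\rho/6$ since $\Lambda\le c$. The left side of Eq. 7 is at most $cd^2+cd\rho+c^2d^2/\Lambda\le\frac29\Lambda\rho^2$. □

The next proof follows the usual Baire argument for universal functions [6].

PROPERTY 3 (UNIVERSALITY). *For $0\le\mu<L\le\infty$, a generic $f\in\mathcal F_{\mu,L}$ is universal.*

PROOF. Fix $t>0$ and a cut $q$ of slope $\sigma\le s$. Let $\mathcal U(q,t)$ be the set of functions for which some pair realizes $q$ with margin $t$ on $Q=[0,1]^D$. For each pair, this is a strict inequality on a compact set. Hence $\mathcal U(q,t)$ is open. We show that it is dense.

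Assume first that $\gamma<\infty$. Take $f_0\in\mathcal F_{\mu,L}$ and an arbitrarily large ball centered at $0$. On this ball, prescribe the value and gradient of $f_0-\frac c2\|\cdot\|^2$. On $u-\Gamma$, prescribe Eq. 8. Each set of data satisfies Eq. 7, and both are bounded independently of $u\in e^\perp$. For $\|u\|$ large, their union satisfies Eq. 7 by Lemma 3(iii).

Extend these data by Theorem 2, and add $\frac c2\|\cdot\|^2$. The resulting function equals $f_0$ on the ball and belongs to $\mathcal F_{\mu,L}$. It is in $\mathcal U(q,t)$ by Lemma 3(ii).

If $\gamma=\infty$, we first approximate $f_0$ by an element of some $\mathcal F_{\mu',L'}\subset\mathcal F_{\mu,L}$ with $0<\mu'<L'<\infty$:

- If $L=\infty$, replace $f_0-\frac\mu2\|\cdot\|^2$ by a Moreau envelope of it.
- If $\mu=0$, take a convex combination with $\frac{L'}2\|\cdot\|^2$, giving the latter a small weight.

We can then increase $L'$ or decrease $\mu'$ until the slope given by Eq. 2 exceeds $\sigma$. The first case applies.

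The restrictions to $Q$ of the cuts of slope at most $s$ have a countable dense subset $\{q_j\}$ for the uniform norm. A pair realizing $q_j$ with margin $t/2$ realizes $q$ with margin $t$ if $|q-q_j|\le t/2$ on $Q$. So every function in $\bigcap_{j,k}\mathcal U(q_j,1/k)$ realizes all the required cuts.

Finally, each condition $\min_{\|z\|=1/k}f(z)>0$ is open. It is dense because strongly convex functions are dense. Together, these conditions make the minimizer unique. □

**Remark:** Take $2^\lambda$ points of the cube on a common hyperplane. Any assignment of signs to them is produced by a cut of arbitrarily small slope. Hence $\lambda$ comparisons on a universal function can have $2^\lambda$ outcomes, however close $\kappa>1$ is to $1$.

## 4. SPEED-UP AND SCALABILITY ON UNIVERSAL FUNCTIONS

In Sections 4.1 to 4.3, $f$ is universal. One comparison therefore gives the sign of $q(x^*)$, up to a margin of our choice, for any cut $q$ of slope at most $s$. All cuts of an iteration are chosen before any of them is answered. The rates obtained hold for every $x^*\in[0,1]^D$, almost surely when the algorithm is randomized.

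### 4.1 Basic steps, and the case $\gamma=\infty$

LEMMA 4. *Let $q$ be a cut of slope at most $s$, and let $M\ge1$. If $q(x^*)$ lies in a known interval of length $r$, then $\lfloor M\rfloor$ simultaneous cuts locate it in one of $\lfloor M\rfloor+1$ predetermined intervals of length $r/M$.*

PROOF. Divide the interval into $\lfloor M\rfloor+1$ equal parts. Each is strictly shorter than $r/M$. Use the cut $q-\theta$ for each division point $\theta$, with a small margin $t$. The number of positive answers designates a part within distance $t$ of $q(x^*)$. Enlarge that part to length $r/M$. □

The next step uses one coordinate of $x^*$ as a reference for reading another one, at one bit per comparison.

LEMMA 5. *Let $e,e'$ be orthonormal, and let $\sigma\le s$ be positive and finite. Assume that $y=\langle x^*,e\rangle$ and $\xi=\langle x^*,e'\rangle$ lie in known intervals of lengths $w$ and $r$. Then $j$ simultaneous cuts locate $\xi$ in an interval of length*

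$$2^{-j}r+6w/\sigma.\tag{9}$$

PROOF. Put $\beta=w/\sigma$. There is nothing to prove if $j=0$ or $r<4\beta$. Otherwise, let $k\le j$ be the largest integer with $2^{-k}r\ge2\beta$. Then $2^{-k}r\le\max\{2^{-j}r,4\beta\}$.

Divide the interval of $\xi$ into $2^k$ equal parts. Label them by a Gray code, that is, by distinct words of $k$ bits such that consecutive words differ in exactly one bit. Let $\delta_i$ be the signed distance to the set of division points where bit $i$ changes, positive where this bit is $1$. It is $1$-Lipschitz.

Let $y_0$ be the center of the interval of $y$. Use, with margin $w/2$, the cuts

$$q_i(x)=\langle x,e\rangle-y_0+\sigma\,\delta_i(\langle x,e'\rangle),\qquad 1\le i\le k.$$

Answer $i$ equals bit $i$ whenever $|\delta_i(\xi)|\ge\beta$. At most one division point is at distance less than $\beta$ from $\xi$, and only the bit changing there can be wrong. So the word received labels a part within distance $\beta$ of $\xi$. This locates $\xi$ in an interval of length $2^{-k}r+2\beta$, which is at most Eq. 9. □

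LEMMA 6. *Let $s<\infty$, $k\in\{1,2\}$ and $R>0$. Assume that, before iteration $n$, an algorithm knows an interval of length $w_n\le\exp(-Rn+o(n))$ containing $\langle x^*,e_n\rangle$, where $e_n$ is a unit vector in the span of the first $k$ axes. Then $\lceil(D-k)R/\log2\rceil$ additional cuts per iteration locate the other $D-k$ coordinates within $\exp(-Rn+o(n))$.*

PROOF. Deal the additional cuts to these coordinates in cyclic order. In any $m$ consecutive iterations, each coordinate receives at least $mR/\log2-1$ of them. Apply Lemma 5 with $e=e_n$ and $\sigma=s$. By iterating Eq. 9, the length of each interval after $n$ iterations is at most

$$2\exp(-Rn)+\frac{12}{s}\sum_{i=1}^n\exp(-R(n-i))\,w_i.\tag{10}$$

This is at most $\exp(-Rn+o(n))$. □

PROOF OF THEOREM 1(a). Deal the $\lambda$ cuts to all $D$ coordinates in cyclic order, and put $R=\lambda\log(2)/D$. At iteration $n$, apply Lemma 5 to each coordinate. Take any other coordinate as the reference, with $w=1$ and $\sigma=\exp(Rn)$; this slope is allowed because $s=\infty$. As in Eq. 10, the lengths are at most $(2+12n)\exp(-Rn)$. So the rate $R$ is reached, and it is optimal by Eq. 3. □

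### 4.2 Arbitrary population size and dimension

PROPERTY 4 (COMPARISONS SUFFICIENT FOR A GIVEN RATE). *Let $\gamma<\infty$, let $f$ be universal, and let $M>1$. A deterministic algorithm reaches the rate $\log M$ as soon as*

$$\lambda\ge D\log_2M+164\,M/\gamma+5.\tag{11}$$

By Section 2, this rate requires $\lambda\ge\max\{D\log_2M,\ (M-1)/\gamma\}$. The number of comparisons needed is thus determined within an absolute constant factor.

PROOF. If $s<5$, use Lemma 4 at each iteration to shrink the interval of the first coordinate by a factor $M$. This costs at most $M\le\sqrt{26}\,M/\gamma$ cuts. Lemma 6 with $k=1$ and $R=\log M$ concludes.

Let $s\ge5$. Assume that the first two coordinates $(\xi,y)$ of $x^*$ lie in a known square of side $w$, and measure them from its center. We show how to reduce the side to $w/M$ in one iteration.

Apply Lemma 5 to each of the two coordinates, with the other as reference, $\sigma=s$ and $j=\lceil\log_2M\rceil+1$. Each is located in an interval of length $w/(2M)+6w/s$. If $M\le s/12$, this is enough.

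Otherwise, this length is at most $12w/s$. Put $A=12w/\pi$, and consider the four cuts of slope $s$

$$y-A\cos\frac{s\xi}A,\qquad y-A\sin\frac{s\xi}A,\qquad \xi-A\cos\frac{sy}A,\qquad \xi-A\sin\frac{sy}A.$$

On the square, each takes its values in an interval of length $w+2A\le9w$. In the same iteration, apply Lemma 4 to each of them with the factor $40M/s$. This uses at most $160M/s$ cuts, and locates each value in an interval of length $d=9ws/(40M)$.

Take two points compatible with all these intervals. Let $\Delta_\xi$ and $\Delta_y$ be the absolute differences of their coordinates. Since $s\Delta_\xi/A\le\pi$, the first two cuts give

$$\frac2\pi s\Delta_\xi\le2A\sin\frac{s\Delta_\xi}{2A}\le\sqrt2\,(\Delta_y+d).$$

The last two cuts give the symmetric inequality. So $\Delta=\max\{\Delta_\xi,\Delta_y\}$ satisfies $(s-\pi/\sqrt2)\Delta\le\pi d/\sqrt2$. Since $s\ge5$, we get $\Delta\le\sqrt2\,\pi d/s\le w/M$.

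Lemma 6 with $k=2$ handles the other coordinates. The number of cuts is at most

$$2(\log_2M+2)+160M/s+(D-2)\log_2M+1.$$

As $\gamma\le1.02\,s$, this is at most the right side of Eq. 11. □

PROOF OF THEOREM 1(b). We make two choices of $M$. In each, the case $M\le1$ is trivial, since $C_{\lambda,D}(f)\ge0$.

For the second bound, define $M$ by $D\log_2M=\lambda-5-164\cdot2^{\lambda/D}/\gamma$. Then $M\le2^{\lambda/D}$, so Eq. 11 holds.

For the first bound, take $M=\exp(B)/(100(1+B))$, and put $b=B/(1+B)$. We use $D/\log2\le\lambda/B$, $\log(1+B)\ge b$, $\exp(B)\le2\gamma\lambda$ and $D\ge2$. They give

$$D\log_2M\le\lambda-\frac\lambda B(4.6+b),\qquad\frac{164M}\gamma\le3.28\,b\,\frac\lambda B,\qquad5\le1.74\,\frac\lambda B.$$

Since $b<1$, the three terms sum to at most $\lambda$. Finally, $\log M\ge B-\log(1+B)-5$. □

**Remark:** Fix any $\kappa>1$, and let $D\to\infty$ with $D\le\lambda\le D\log_2D$. Then $2^{\lambda/D}=o(\lambda)$, so the generic rate is $(1-o(1))\lambda\log(2)/D$. At $\lambda=\lfloor D\log_2D\rfloor$ it equals $\log D-O(1)$. On the sphere, Eq. 3 allows only $\log\log D+O(1)$ for this population size.

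### 4.3 Large population size, fixed dimension

Parallel lines of slope $s$ with vertical spacing $d$ are at distance $d/\gamma$ from each other. We obtain the constant $\gamma$ by spending almost all comparisons on parallel zigzags, and by rotating the axes after each successful iteration.

PROOF OF THEOREM 1(c). The upper bound is Property 1. For the lower bound, let $\lambda$ be large, and put

$$H=\lceil\lambda^{2/3}\rceil,\qquad j=\lceil\log_2(\lambda^2H)\rceil,\qquad m=\lambda-H-(H+1)j-\lceil(D-2)\log_2(\gamma\lambda)\rceil.$$

Thus $m=\lambda-O(\lambda^{2/3}\log\lambda)$.

In the plane of the first two axes, we maintain orthonormal coordinates $(\xi,y)$ and a rectangle containing the projection of $x^*$. Its sides are $\lambda^2w$ along $\xi$ and $w$ along $y$. Initially $w=1$. An iteration uses three groups of cuts simultaneously.

1. By Lemma 4, $H$ cuts locate $y$ in one of $H+1$ predetermined intervals of length $w/H$.
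2. For each of these intervals, we use the $j$ cuts of Lemma 5, with $\sigma=s$. We keep only the answers for the interval designated by the first group. They locate $\xi$ in an interval $I$ of length $\ell=(1+6/s)w/H$.
3. Let $Z$ be a triangular wave with slopes $\pm s$, values in $[0,w/\sqrt H]$, and a fresh uniformly random phase. By Lemma 4, $m$ cuts locate $y-Z(\xi)$ in an interval $J$ of length $(1+H^{-1/2})w/m$.

The iteration *succeeds* if $Z$ is affine on $I$. In that case, $\{\xi\in I,\ y-Z(\xi)\in J\}$ is a parallelogram contained in a strip of width

$$w'=\frac{|J|}\gamma=\frac wM,\qquad\text{where }M=\frac{\gamma m}{1+H^{-1/2}}.$$

Its diameter is at most $\gamma\ell+|J|$, which is less than $\lambda^2w'$ for $\lambda$ large. We align the axes with the strip, and obtain a new rectangle with $w'$ in place of $w$. If the iteration fails, we keep the old rectangle.

A failure requires a corner of $Z$ within distance $\ell$ of the true value of $\xi$. Consecutive corners are at distance $w/(s\sqrt H)$. Given $x^*$ and the past, a failure therefore has probability at most $\eta=2(s+6)/\sqrt H$.

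By the strong law for bounded martingale differences, the lower frequency of successes is almost surely at least $1-\eta$. Hence both sides of the rectangle decrease at rate at least

$$R=(1-\eta)\log M=\log(\gamma\lambda)-O(\lambda^{-1/3}\log\lambda).$$

Since $R\le\log(\gamma\lambda)$, the cuts set aside in the definition of $m$ suffice for Lemma 6, with $k=2$ and $e_n$ along the current $y$-axis. □

### 4.4 Extension: converging populations

The pairs supplied by Property 3 may be far from the optimum. This can be avoided in Property 4 if the function is chosen for the given $\lambda$ and $M$.

PROPERTY 5. *Let $\gamma<\infty$, and let $M>1$ and $\lambda$ satisfy Eq. 11. There is $f\in\mathcal F_{\mu,L}$ on which the algorithm of Property 4 can be run so that all points compared at iteration $n$ are within $O(nM^{-n})$ of $x^*$.*

PROOF. Enlarge each interval kept by the algorithm to its guaranteed length. By Eq. 10, iteration $n$ then starts from a box of diameter $O(nM^{-n})$. In coordinates centered on this box, the box and the cuts depend only on $n$. The corresponding sets $\Gamma$ of Lemma 3 lie within $O(nM^{-n})$ of the origin.

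List these sets as $\Gamma_1,\Gamma_2,\dots$, in order of iteration, and let $e_1,e_2,\dots$ be the directions of their cuts. There are at most $\lambda$ sets per iteration. Choose nonincreasing positive radii $d_i$, of order $nM^{-n}$ at iteration $n$, such that $\Gamma_i$ lies within $d_i$ of the origin. Choose $u_i\in e_i^\perp$ with

$$\|u_i\|=(2+6c/\Lambda)\sum_{k\ge i}d_k.$$

The set $u_i-\Gamma_i$ is at distance at least $6cd_i/\Lambda$ from the origin and from every later set $u_k-\Gamma_k$. Prescribe Eq. 8 on each of these sets, and $g=0$, $G=0$ at the origin. By Lemma 3(i) and (iii), Theorem 2 applies. Adding $\frac c2\|\cdot\|^2$ to the extension gives $f\in\mathcal F_{\mu,L}$.

If the current box has center $z$, Lemma 3(ii) shows that $(z+u_i-te_i,\ z+u_i+te_i)$ realizes the required cut on it. We may take $t\le d_i$, and $\|u_i\|=O(nM^{-n})$. □

For $\gamma$ large, and then $\lambda$ large, the rate obtained exceeds $\log(\lambda+1)$. So the $C^2$ assumption of Property 2 cannot be replaced by strong convexity and a Lipschitz gradient.

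## 5. CONCLUSION

The logarithmic limit on the speed-up of pairwise comparisons holds on every smooth strongly convex function, including for DE and PSO. It does not require few outcomes per iteration. With $best=0$, an iteration may split a cell into $2^\lambda$ pieces, yet it multiplies the total perimeter by at most $1+\gamma\lambda$.

For $D\ge2$ and $\kappa>1$, the constant $\gamma$ is asymptotically attained on generic functions. Both assumptions on the function are needed: without either one, a generic convex function allows a linear speed-up at every population size.

These converse results have two limitations. They use algorithms which know the function up to translation, and they need exact comparisons. They determine what can be proved about the whole class of pairwise algorithms, and do not show that DE or PSO reach these rates.

**Further work.** Theorem 1(b) leaves an additive gap of at most $\log(1+B)+5$. It would be interesting to find the exact rate where the linear and logarithmic regimes meet. The factor $(1+4\gamma)^D$ in Property 1 can probably be reduced. We also do not know how much of the gain over the sphere survives noisy comparisons.
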